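# Order two characterizes dual convergence of multiplier methods with bounded constraint-wise penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shifted multiplier methods of Castillo, Matioli and Quintana on convex programs with a Slater point and a nonempty compact solution set. Each constraint has its own penalty parameter, which may vary arbitrarily in a fixed interval $[\underline r,\bar r]$ with $0<\underline r<\bar r$. The penalty is $C^2$ with positive second derivative, and the method has order $\sigma$ if its curvature at the origin is comparable to $\mu^{2-\sigma}$ for small multipliers $\mu$. We prove that a method of order $\sigma$ has convergent multipliers, for all such programs and parameters, if and only if $\sigma=2$. In order two the multiplier sequence has finite length, and the constraint violations and objective errors are summable. In every other order there is a program, with a nonsmooth objective and at most six linear constraints, whose multipliers fail to converge for suitable parameters that all tend to the same limit. This applies to the exponential, modified barrier and $M^2BF$ methods.

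**Key words:** Multiplier methods, proximal point methods, individual penalty parameters, finite length, convex programming.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and put $g=(g_1,\dots,g_m)$. We are concerned with the problem

$$(P)\qquad f^*=\inf\{f(x): g(x)\le 0\}.$$

Its Lagrangian is $\ell(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, and its dual is

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x\ell(x,\mu).$$

Our standing hypotheses are:

- (A1) The solution set of (P) is nonempty and compact.
- (A2) Some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

**Remark 1:** Under these hypotheses (D) has a solution, its value is $f^*$, and the sets $\{\mu\ge0:d(\mu)\ge\beta\}$ are compact.

Castillo, Matioli and Quintana [5] placed many smooth multiplier methods for (P) in one family with two exponents $p,q$. They studied limit points when $p+q\ge2$ and all constraints share a penalty parameter. We ask which members of the family produce a convergent sequence of multipliers when each constraint has its own parameter, as in Powell's original method [14].

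With a common parameter, dual convergence is known for the exponential method [16] and for a class that includes the modified barrier method [9, 13]. Ben-Tal and Zibulevsky [3] let the parameter depend on the multiplier and proved that limit points are optimal. Auslender, Teboulle and Ben-Tiba [2] obtained convergence of the whole dual sequence for second-order homogeneous kernels with an added quadratic term. The proofs of whole-sequence convergence use Fejér-type inequalities, and the usual extension of such inequalities to changing metrics needs a summability condition on the changes [6]. Here the parameters are only bounded above and away from zero.

The answer depends on the *order* of the method, defined in Section 2. Every example in [5] has an order. Among the methods that have one, those of order two always give multiplier sequences of finite length (Proposition 4.1). Each of the others can give a divergent multiplier sequence, even with parameters that tend to a common limit (Theorem 5.1).

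The counterexamples have nonsmooth objectives, and their parameters are constructed together with the program. Bolte and Pauwels [4] obtained a divergent mirror descent sequence by designing a special kernel. Our examples work for the prescribed penalty, including the classical ones.

## 2 Primal method

Let $\mathcal F$ consist of the closed convex functions $\theta$ with $\operatorname{dom}\theta=(-\infty,b)$, $0<b\le+\infty$, such that:

- ($\theta$1) $\theta$ is $C^2$ and $\theta''>0$ on its domain.
- ($\theta$2) $\theta'(t)\to+\infty$ as $t\uparrow b$.
- ($\theta$3) $\theta'(t)\to0$ as $t\to-\infty$.
- ($\theta$4) $\theta''$ is bounded away from zero on $[0,b)$.

This is the family of [5], except that we also require $\theta$ to be closed and $\theta''$ to be continuous and positive. Write $\varphi=\theta^*$, so that $\varphi'=(\theta')^{-1}$ on $(0,\infty)$.

Fix $\theta\in\mathcal F$, $p,q\in\mathbb R$ and $c>0$. For scalars $\mu,r>0$, the shifted penalty of [5] is

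$$P(y,\mu,r)=\frac{r\mu^{p-q}}{c}\Big[\theta\Big(\frac{y}{r\mu^{p-1}}+\tilde y\Big)-\theta(\tilde y)\Big],\qquad \tilde y=\varphi'(c\mu^q).$$

Primes on $P$ denote derivatives in $y$.

**Algorithm 1.**

Data: $0<\underline r<\bar r$ and $\mu^0\in\mathbb R^m_{++}$. For $k=0,1,\dots$:

1. Choose any $r_1^k,\dots,r_m^k\in[\underline r,\bar r]$.
2. Compute $x^{k+1}\in\operatorname{argmin}_x\big\{f(x)+\sum_iP(g_i(x),\mu_i^k,r_i^k)\big\}$.
3. Set $\mu_i^{k+1}=P'(g_i(x^{k+1}),\mu_i^k,r_i^k)$ for $i=1,\dots,m$.

The algorithm of [5] is the case $r_1^k=\dots=r_m^k$.

The curvature of the penalty at the origin is $P''(0,\mu,r)=1/(r\omega(\mu))$, where

$$\omega(\mu)=c\,\mu^{p+q-2}\varphi''(c\mu^q).$$

We say that the method has **order** $\sigma\in\mathbb R$ if $\omega(\mu)/\mu^{\sigma-2}$ stays between two positive constants for $0<\mu\le1$.

### 2.1 Examples

**Example 2.1.** For $\theta(t)=-\log(1-t)$ we have $\varphi''(s)=s^{-2}$, and the order is $p-q$. Polyak's modified barrier method [12], with $(p,q)=(2,1)$, has order one. The $M^2BF$ method of Matioli and Gonzaga [11], with $(p,q)=(1,1)$, has order zero.

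**Example 2.2.** For $\theta(t)=1/(1-t)-1$ we have $\varphi''(s)=\frac12s^{-3/2}$, and the order is $p-q/2$. The modified inverse barrier method [12] has order one.

**Example 2.3.** For $\theta(t)=e^t$ the order is $p$. The exponential multiplier method has order one. The choice $p=2$ corresponds to the rule of Tseng and Bertsekas [16] in which the coefficient in the exponent is inversely proportional to the multiplier.

**Example 2.4.** If $q=0$, the order is $p$ for every $\theta\in\mathcal F$. The case $p=2$ gives second-order homogeneous methods of the type studied in [2, 3].

## 3 Dual method

For $s,a>0$ define

$$H(s,a)=a^{p-1}\big[\varphi'(csa^{q-1})-\varphi'(ca^q)\big].$$

Then $s=P'(y,a,r)$ if and only if $y=rH(s,a)$. The function $H(\cdot,a)$ is strictly increasing, tends to $-\infty$ at zero, and satisfies $H(a,a)=0$ and $\partial_sH(a,a)=\omega(a)$. With $g^k=g(x^k)$, Step 3 reads

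$$g_i^k=r_i^{k-1}H(\mu_i^k,\mu_i^{k-1}).\tag{1}$$

### 3.1 The distance-like function

The distance-like function of [5] is $\int_a^sH(t,a)\,dt$. The order controls its derivative as follows.

**Lemma 3.1.** *Suppose that the method has order $\sigma$, and let $R\ge1$. There is $C_0$ such that, for $0<a\le R$,*

$$|H(s,a)|\le C_0\,a^{\sigma-2}|s-a|\qquad\text{if } s\ge a/5,\tag{2}$$

$$|H(s,a)|\ge C_0^{-1}a^{\sigma-2}(a-s)\qquad\text{if } 0<s\le a.\tag{3}$$

**Proof:** With $t=ca^q$,

$$\partial_sH(s,a)=\omega(a)\,\frac{\varphi''(ts/a)}{\varphi''(t)}.$$

It suffices to bound the quotient above for $s/a\ge1/5$, and away from zero for $1/5\le s/a\le1$. Integration then gives both estimates for $s\ge a/5$, and monotonicity extends (3) to smaller $s$.

The function $\varphi''$ is positive and continuous, and by ($\theta$4) it is bounded on each interval $[\varepsilon,\infty)$. This settles the case $q=0$. Otherwise put $e=(p+q-\sigma)/q$.

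If $q<0$, then $\varphi''(t)$ is comparable to $t^{-e}$ on $[cR^q/5,\infty)$. Boundedness forces $e\ge0$, and both bounds follow.

If $q>0$, then $\varphi''(t)$ is comparable to $t^{-e}$ on $(0,cR^q]$, and $e>0$ because $\varphi'(0+)=-\infty$. This gives the bounds when $ts/a\le cR^q$. For larger $ts/a$, the numerator is bounded above and the denominator is bounded away from zero. □

### 3.2 The proximal point method

Relations (1) and (4) below identify Algorithm 1 with the iteration

$$\mu^{k+1}=\operatorname*{argmin}_{\mu>0}\Big\{-d(\mu)+\sum_ir_i^k\int_{\mu_i^k}^{\mu_i}H(t,\mu_i^k)\,dt\Big\}.$$

The next facts are standard for a common parameter [3, 5].

**Proposition 3.1.** *Algorithm 1 is well defined and $\{\mu^k\}$ is bounded. For $k\ge1$ and $\mu\ge0$,*

$$d(\mu^k)=\ell(x^k,\mu^k),\qquad d(\mu)\le d(\mu^k)+\langle g^k,\mu-\mu^k\rangle.\tag{4}$$

*For $k\ge2$,*

$$\Delta_k:=d(\mu^k)-d(\mu^{k-1})\ge\sum_i|g_i^k|\,|\mu_i^k-\mu_i^{k-1}|.\tag{5}$$

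**Proof:** The function minimized in Step 2 is closed, proper and convex. Since $P'$ takes every positive value, this function majorizes $\ell(\cdot,s)$ up to a constant, for each $s\in\mathbb R^m_{++}$. A recession direction $e\ne0$ would thus satisfy $f^\infty(e)+\sum_is_ig_i^\infty(e)\le0$ for all $s>0$, where the superscript denotes the recession function. Then $f^\infty(e)\le0$ and all $g_i^\infty(e)\le0$, contrary to (A1). So a minimizer exists [15, Theorem 27.2].

Its optimality condition says that $x^k$ minimizes $\ell(\cdot,\mu^k)$, which gives (4). By (1), $g_i^k$ and $\mu_i^k-\mu_i^{k-1}$ have the same sign. Taking $\mu=\mu^{k-1}$ in (4) gives (5). Boundedness follows from Remark 1. □

## 4 Convergence results

We first need a geometric estimate. Bounding length by the growth of convex hulls is an idea of Manselli and Pucci [10], developed for self-contracted curves in [7]. A finite net of directions is used for this purpose in [8]. Multipliers can make long upward steps with almost no gain in $d$, so we use an estimate that holds for arbitrary sequences.

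**Lemma 4.1.** *For each $m$ and $\varepsilon\in(0,1]$ there is $C(m,\varepsilon)$ such that all $u_0,\dots,u_K\in\mathbb R^m$ satisfy*

$$\sum_{k=1}^K\operatorname{dist}\big(u_k,\operatorname{conv}\{u_0,\dots,u_{k-1}\}\big)\le\varepsilon\sum_{k=1}^K\|u_k-u_{k-1}\|+C(m,\varepsilon)\operatorname{diam}\{u_0,\dots,u_K\}.$$

**Proof:** Let $\delta_k$ be the $k$th distance and $h_k(n)=\max_{l\le k}\langle n,u_l\rangle$. If $\delta_k>0$, choose a unit vector $n_k$ with $\langle n_k,u_k\rangle-h_{k-1}(n_k)=\delta_k$. Otherwise put $n_k=0$. For an interval of indices $I=(\alpha,\beta]$, define

$$S(I)=\sum_{k\in I}\delta_k,\qquad L(I)=\sum_{k\in I}\|u_k-u_{k-1}\|,$$

$$N_I=\operatorname{conv}\big(\{0\}\cup\{n_k:k\in I\}\big),\qquad D(I)=\max_{n\in N_I}\big(h_\beta(n)-h_\alpha(n)\big).$$

Then $S(I)\le L(I)$, and $\delta_k\le D(I)$ for $k\in I$. Also, $D(I)$ increases with $I$ and is at most the diameter. We prove the following claim by induction on $j$. The case $j=m$ gives the lemma.

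*Claim.* For each $\varepsilon\in(0,1]$ there are $\eta,C>0$, depending only on $j$ and $\varepsilon$, such that $S(I)\le\varepsilon L(I)+CD(I)$ whenever all $n_k$, $k\in I$, lie within $\eta$ of one $j$-dimensional subspace $V$.

For $j=0$ take $\eta=1/2$, which forces $S(I)=0$. Let $j\ge1$, let $\eta',C'$ be the constants for $j-1$ and $\varepsilon/4$, and require $\eta\le\eta'/2$.

Split $I$ from left to right into blocks. Each block is the shortest interval whose vectors $n_k$ do not all lie within $\eta'$ of one $(j-1)$-dimensional subspace. There may be a final remainder $J_0$, for which $S(J_0)\le\frac\varepsilon4L(J_0)+C'D(I)$. The induction hypothesis applies to a block $J$ without its last index, so

$$S(J)\le\tfrac\varepsilon4L(J)+(C'+1)D(J).$$

Put $\kappa=\varepsilon/(4(C'+1))$, and call $J$ *deep* if $D(J)\ge\kappa L(J)$. The other blocks satisfy $S(J)\le\frac\varepsilon2L(J)$. Hence

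$$S(I)\le\tfrac\varepsilon2L(I)+C'D(I)+\sum_{J\text{ deep}}L(J).\tag{6}$$

Let $\pi$ be the orthogonal projection onto $V$. In any block $J$ we can select successively $j$ vectors $\pi n_k$, each farther than $\eta'/2$ from the span of the preceding ones. With the origin they form a simplex of diameter at most $2$ and volume at least $(\eta'/2)^j/j!$. Thus $\pi N_J$ contains a closed ball of $V$ of some radius $\rho=\rho(j,\eta')>0$. Fix a $(\kappa\rho/4)$-net of the unit ball of $V$, with cardinality $Q$ depending only on $j$ and $\varepsilon$.

Let $J=(\alpha',\beta']$ be deep. There are $n^*\in N_J$ and $y_J\in\{u_k:k\in J\}$ with $\langle n^*,y_J\rangle-h_{\alpha'}(n^*)\ge\kappa L(J)$. The concave function $n\mapsto\langle n,y_J\rangle-h_{\alpha'}(n)$ is at least $-L(J)$ at $0$ and at every $n_k$, $k\in J$, and hence on $N_J$. By concavity again,

$$\langle n,y_J\rangle-h_{\alpha'}(n)\ge\tfrac\kappa2L(J)\qquad\text{for }n\in(1-\tfrac\kappa4)n^*+\tfrac\kappa4N_J.\tag{7}$$

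The projection of this last set contains a net point $e_J$. So some $\nu_J\in N_J$ satisfies (7) and $\|\nu_J-e_J\|\le\eta$.

List in order the deep blocks $J_1,\dots,J_s$ with a given net point, and write $y_i,\nu_i$ for their points and vectors. By (7), $\langle\nu_1,y_1\rangle-h_\alpha(\nu_1)\ge\frac\kappa2L(J_1)$. For $i\ge2$, (7) and $\|\nu_i-\nu_1\|\le2\eta$ give

$$\langle\nu_1,y_i-y_{i-1}\rangle\ge\tfrac\kappa2L(J_i)-2\eta\|y_i-y_{i-1}\|.$$

Adding these inequalities yields $D(I)\ge\frac\kappa2\sum_iL(J_i)-2\eta L(I)$. Summing over the net,

$$\sum_{J\text{ deep}}L(J)\le\frac{2Q}{\kappa}\big(D(I)+2\eta L(I)\big).$$

With $\eta=\min\{\eta'/2,\varepsilon\kappa/(8Q)\}$, this and (6) prove the claim. □

We combine the lemma with one-sided versions of the sufficient decrease and relative error conditions of [1].

**Proposition 4.1.** *Assume (A1) and (A2), and suppose that the method has order two. For every $\mu^0>0$ and every choice of $r_i^k\in[\underline r,\bar r]$:*

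1) *$\sum_k\|\mu^{k+1}-\mu^k\|<\infty$.*

2) *$\sum_k\big(\|[g(x^k)]_+\|+\sum_i\mu_i^k|g_i(x^k)|+|f(x^k)-f^*|\big)<\infty$.*

3) *$\{\mu^k\}$ converges to a solution of (D). The sequence $\{x^k\}$ is bounded and its limit points solve (P).*

**Proof:** Let $R\ge1$ bound all $\mu_i^k$, and put $\gamma_k=\|\mu^k-\mu^{k-1}\|$. The letter $C$ denotes constants independent of $k$ and of the index $K$ below.

1) For $k\ge2$, let $B_k=\{i:\mu_i^k<\mu_i^{k-1}/5\}$. If $i\in B_k$, then $g_i^k<0$ and $\mu_i^k\le\frac14|\mu_i^k-\mu_i^{k-1}|$. From (1), (2) and (5),

$$|g_i^k|\le C\gamma_k\quad(i\notin B_k),\qquad\sum_{i\in B_k}\mu_i^k|g_i^k|\le\tfrac14\Delta_k.\tag{8}$$

Substitution in (4) gives

$$d(\mu)-d(\mu^k)\le C\gamma_k\|\mu-\mu^k\|+\tfrac14\Delta_k\qquad(\mu\ge0).$$

Fix $K\ge3$. For $2\le k<K$, let $\delta_k$ be the distance from $\mu^k$ to $\operatorname{conv}\{\mu^{k+1},\dots,\mu^K\}$. By (5) and concavity, $d\ge d(\mu^{k+1})$ on this hull. Therefore $\Delta_{k+1}\le C\gamma_k\delta_k+\frac14\Delta_k$, and

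$$\sqrt{\Delta_{k+1}}\le C\sqrt{\gamma_k\delta_k}+\tfrac12\sqrt{\Delta_k}.$$

Put $L=\sum_{k=2}^K\gamma_k$ and $S=\sum_{k=2}^{K-1}\delta_k$. Summation and the Cauchy–Schwarz inequality give

$$\sum_{k=2}^K\sqrt{\Delta_k}\le2\sqrt{\Delta_2}+C\sqrt{LS}.$$

By (1), (3) and (5), $[\mu_i^{k-1}-\mu_i^k]_+\le C\sqrt{\Delta_k}$. The total upward movement of a coordinate exceeds its total downward movement by at most $R$. Hence

$$L\le mR+C\sum_{k=2}^K\sqrt{\Delta_k}\le C_1\big(1+\sqrt{LS}\big),$$

with $C_1\ge1$ independent of $K$. It follows that $L\le2C_1+C_1^2S$.

Lemma 4.1, applied to $\mu^K,\mu^{K-1},\dots,\mu^2$ with $\varepsilon=1/(2C_1^2)$, gives $C_1^2S\le L/2+C$. So $L$ is bounded independently of $K$.

2) By (8), $\|[g^k]_+\|\le C\gamma_k$ and $\sum_i\mu_i^k|g_i^k|\le C\gamma_k+\frac14\Delta_k$. Both bounds are summable. If $\mu^*$ solves (D), then (4) gives

$$0\le f^*-d(\mu^k)\le\|\mu^*\|\,\|[g^k]_+\|+\sum_i\mu_i^k|g_i^k|,\qquad|f(x^k)-d(\mu^k)|\le\sum_i\mu_i^k|g_i^k|.$$

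3) The multipliers converge by 1). Their limit is optimal because $d(\mu^k)\to f^*$ and $d$ is upper semicontinuous. By (A1), the convex function $\max\{f-f^*,g_1,\dots,g_m\}$ has bounded sublevel sets [15, Corollary 8.7.1]. The assertions about $\{x^k\}$ now follow from 2). □

## 5 Divergence results

We prescribe a path for the multipliers and then build a dual function that makes them follow it. Building convex functions from prescribed geometry is a classical source of counterexamples; see [4] and the work of de Finetti, Fenchel and Torralba discussed there. In our setting the path must also obey (1).

Throughout this section we divide $H$ and $\omega$ by $\omega(1)$, so that $\omega(1)=1$. This only rescales the penalty parameters. When the method has order $\sigma>2$, $C_0$ denotes the constant of Lemma 3.1 for $R=1$ after this normalization.

### 5.1 Ascending chains

A **chain** has bounded vertices $Z_0,Z_1,\dots\in\mathbb R^m_{++}$ whose first coordinates $t_0<t_1<\cdots$ tend to $1$. We call the first coordinate *time*. Its $j$th piece consists of a set $\Gamma_j$ and a vector $G_j$ with first component $1$. There are two kinds of pieces.

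- A **segment** has $\Gamma_j=[Z_{j-1},Z_j]$ and velocity $V_j=(Z_j-Z_{j-1})/(t_j-t_{j-1})$. For each $i$ and each $\mu\in\Gamma_j$ we require
$$G_{j,i}=\rho\,\omega(\mu_i)V_{j,i}\quad\text{for some }\rho>0\text{ with }|\rho-1|\le\varepsilon_j,\tag{9}$$
where $\varepsilon_j\to0$. For $i=1$ this is automatic. The *energy* of the segment is $E_j=\langle G_j,V_j\rangle\ge1$.

- A **lift** lasts a time $3\tau$, raises the second coordinate from $a$ to $h$, and fixes the remaining coordinates. We require $a\le\min\{h,\tau^2/(4C_0)\}$. Here $G_j=e_1$, and $\Gamma_j$ is the rectangle $[t_{j-1},t_j]\times(0,h]$ in the first two coordinates. Lifts are allowed only if the order is $\sigma>2$ and the second coordinate of the chain never exceeds $1$.

The **length** of the chain is $\sum\sqrt{E_j}\,(t_j-t_{j-1})$, summed over its segments. The chain is **ascending** if, for some $\kappa\in(0,1]$,

$$\langle G_j,\mu-Z_j\rangle\ge\kappa(\mu_1-t_j)\qquad\text{whenever }\mu\in\Gamma_l,\ l>j.\tag{10}$$

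Since $E_j\ge1$, subdividing segments preserves this property.

**Proposition 5.1.** *Let an ascending chain in $\mathbb R^m$ and $r\in(\underline r,\bar r)$ be given. There are a coercive Lipschitz convex function $f:\mathbb R^m\to\mathbb R$, a starting multiplier, and parameters $r_i^k\in[\underline r,\bar r]$ tending to $r$, with the following property. On the problem $\min\{f(x):x\le0\}$, the iterates of Algorithm 1 are unique, $x^k\to0$, and $\{\mu^k\}$ passes through all but finitely many vertices of the chain.*

**Proof:** *Step 1: traversing one piece.* For each piece $j$ and each large integer $N$, we construct a finite run of points of $\Gamma_j$ from $Z_{j-1}$ to $Z_j$, and a concave function $A_j$ on $\mathbb R^m$, such that:

(a) Each step $\mu\to\mu^+$ increases time, and $A_j$ has a supergradient $x$ at $\mu^+$ with $x_i=\rho_iH(\mu_i^+,\mu_i)$. Here $\rho_i>0$, and the $\rho_i$ tend to $1$ uniformly as $j\to\infty$, provided $N$ is large enough for each $j$.

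(b) The Lipschitz constant of $A_j$ tends to zero as $N\to\infty$.

(c) On all later pieces, $A_j(\mu)-A_j(Z_j)=\beta_j\langle G_j,\mu-Z_j\rangle$ for some $\beta_j>0$.

(d) On the run and on all later pieces, $\|\mu-Z_{j-1}\|\le K_j(\mu_1-t_{j-1})$, with $K_j$ independent of $N$.

On later pieces (d) follows from boundedness, so it needs checking only on the run.

For a segment, take $N$ equal steps and $A_j=(t_j-t_{j-1})\langle G_j,\cdot\rangle/N$. Properties (b)–(d) are immediate. Property (a) follows from (9), because $H(s,a)/(\omega(a)(s-a))\to1$ as $s-a\to0$, uniformly on compact subsets of $(0,\infty)$. For a stationary coordinate take $\rho_i=1$.

For a lift, write $w=\mu_1-t_{j-1}$, $v=\mu_2$ and $\lambda=\tau/N$. The run has four phases. In every step $w$ increases by $x_1$, and $v$ changes according to $H(v^+,v)=x_2$. The other components of $x$ are zero.

| Phase | Number of steps | $(x_1,x_2)$ |
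|---|---|---|
| 1 | $N$ | $(\lambda,\,-\lambda\tau/2)$ |
| 2 | $2N$ | $(\lambda/2,\,0)$ |
| 3 | $1$ | $(\lambda/4,\,\eta)$ |
| 4 | $8N-2$ | $(\lambda/8,\,0)$ |

Here $\eta=H(h,\bar a)>0$, where $\bar a<a$ is the value of $v$ after phase 1. Thus the run ends at $(w,v)=(3\tau,h)$.

By (2), each step of phase 1 either divides $v$ by more than $5$ or lowers it by at least $\tau^2/(2NC_0)$. The latter can happen at most $N/2$ times, so $\bar a\le5^{-N/2}$. Since $\sigma>2$, (2) gives $\eta\le C_0\bar a^{\sigma-2}\le\lambda^2/16$ for large $N$.

Choose affine functions $B_1,\dots,B_4$ with the gradients in the table and with

$$\begin{aligned}
B_1-B_2&=\tfrac\lambda2\big[w-\tau-\tau(v-\bar a)\big],\\
B_2-B_3&=\tfrac\lambda4(w-2\tau)-\eta(v-\bar a),\\
B_3-B_4&=\tfrac\lambda8\big(w-2\tau-\tfrac\lambda4\big)+\eta(v-h).
\end{aligned}$$

Along the run, $B_i-B_{i+1}$ is nonpositive up to the end of phase $i$ and nonnegative from then on. All three differences are nonnegative when $w\ge3\tau$ and $0<v\le1$. So $A_j=\min_iB_i$ equals $B_i$ at the points produced in phase $i$, and equals $B_4$ on later pieces. This proves (b) and (c). It also proves (a), since $\rho_2=1$ and $\rho_1\omega(\mu_1)\to1$ as $N\to\infty$.

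By (3), a step of phase 1 starting at $v\ge a/2$ lowers $v$ by at most $K\lambda$, with $K$ independent of $N$. Hence $a-v\le Kw$ up to and including the first point below $a/2$, and $a-v\le2Kw$ throughout phase 1. Afterwards $w\ge\tau$. This proves (d).

*Step 2: joining the runs.* Put $\lambda_1=1$. Given $\lambda_j$, choose $N$ so large that (a) holds and $A_j$ is $\lambda_j$-Lipschitz. By (a) and concavity, $A_j$ increases strictly along its finite run. This fact, together with (c), (10) and (d) for piece $j+1$, allows us to choose $0<\lambda_{j+1}\le\lambda_j/2$ such that

$$A_j(Z_j)-A_j(\mu)\ge\lambda_{j+1}\|\mu-Z_j\|\qquad\text{on run }j,\tag{11}$$

$$A_j(\mu)-A_j(Z_j)\ge\lambda_{j+1}\|\mu-Z_j\|\qquad\text{on all later runs}.\tag{12}$$

For (12) it suffices that $\lambda_{j+1}\le\beta_j\kappa/K_{j+1}$, which does not depend on the later choices of $N$. Add constants so that $A_{j+1}(Z_j)=A_j(Z_j)$.

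Let $\mu$ belong to run $l$. For $j<l$, (12) and the Lipschitz bound give $A_j(\mu)\ge A_{j+1}(\mu)$. For $j\ge l$, (11) and the triangle inequality give

$$A_j(Z_j)-A_l(\mu)\ge\lambda_{j+1}\|Z_j-\mu\|,$$

and hence $A_{j+1}(\mu)\ge A_l(\mu)$. Therefore $\psi=\inf_jA_j$ is a finite concave function that agrees with $A_l$ on run $l$. The vectors in (a) are supergradients of $\psi$, and they tend to zero.

*Step 3: the program.* Concatenate the runs, multiply $\psi$ and its supergradients by $r$, and discard finitely many steps. We obtain bounded points $\mu^k$ and supergradients $x^k\to0$ of $\psi$ at $\mu^k$, with

$$x_i^k=r_i^{k-1}H(\mu_i^k,\mu_i^{k-1}),\qquad r_i^k\in[\underline r,\bar r],\qquad r_i^k\to r.$$

Take $R>\sup_k\|\mu^k\|$ and define

$$f(x)=\max_{\|\mu\|\le R}\{\psi(\mu)-\langle\mu,x\rangle\},\qquad g(x)=x.$$

The function $f$ is convex, Lipschitz and coercive, so (A1) and (A2) hold. At $x^k$ the maximum is attained by $\mu^k$, whence $-\mu^k\in\partial f(x^k)$. Also $P'(x_i^k,\mu_i^{k-1},r_i^{k-1})=\mu_i^k$. Thus $x^k$ solves the subproblem of Algorithm 1, uniquely by strict convexity, and the updated multiplier is $\mu^k$. □

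### 5.2 An oscillating pair of multipliers

Suppose that two multipliers oscillate rapidly in opposite directions. Small relative changes of their parameters can then move their mean $v$. They can also keep $v$ fixed while the two constraint values have a nonzero sum. The next lemma provides both effects, in the manner of chattering constructions in control theory.

**Lemma 5.1.** *Consider a chain in $\mathbb R^m$, not necessarily ascending. Mark some of its segments, no two consecutive. Let $v:[t_0,1)\to(0,\infty)$ be bounded, continuous and piecewise affine on each piece, and let $S_j\in\mathbb R$. Assume:*

1) *On unmarked pieces, $v$ is constant and $S_j=0$.*

2) *On each marked segment, $v$ is constant or $S_j=0$, and*
$$\omega(v)\dot v^2+S_j^2/\omega(v)\le\delta_j^2E_j,\qquad\text{where }0<\delta_j\le1/8,\quad\delta_j\to0.$$

3) *For some $\kappa\in(0,1]$ and all $\mu\in\Gamma_l$, $l>j$,*
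$$\langle G_j,\mu-Z_j\rangle+S_j\big(v(\mu_1)-v(t_j)\big)\ge\kappa(\mu_1-t_j).$$

*Then there is an ascending chain in $\mathbb R^{m+2}$, at least as long as the given one, whose last two coordinates have mean $v(t)$ at time $t$. It has a vertex at every breakpoint of $v$.*

**Proof:** The new coordinates will be $v+y$ and $v-y$. On unmarked pieces put $y=0$ and append two zeros to $G_j$.

Partition the time interval of a marked segment into short intervals on which $v$ is affine. On such an interval, let $\bar\omega$ be the value of $\omega(v)$ at the left endpoint. Let $y$ be the tent function that vanishes at both endpoints and has slopes $\pm\frac14\sqrt{E_j/\bar\omega}$. Each half of the interval gives a new segment, with vector

$$\big(G_j,\ S_j/2+\Lambda,\ S_j/2-\Lambda\big),\qquad\Lambda=\bar\omega\dot y.$$

As the mesh tends to zero, so does $\sup|y|$, while $\Lambda$ stays bounded. In particular we may assume $|y|<v$. The factors $\rho$ in (9) for the new coordinates are

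$$\frac{\bar\omega}{\omega(v\pm y)}\cdot\frac{1\pm S_j/(2\Lambda)}{1\pm\dot v/\dot y}.$$

By 2), $|\dot v/\dot y|\le4\delta_j$ and $|S_j/(2\Lambda)|\le2\delta_j$. So these factors are positive, and they tend to $1$ if the meshes are fine enough. We therefore have a chain, and its energies are at least the original ones.

We impose two more requirements on the meshes. Let $s$ be the final time of a new segment inside the marked segment $j$, with its value $\Lambda$. The first requirement is

$$2|\Lambda|\,|y(t)-y(s)|\le\tfrac12E_j(t-s)\qquad(s\le t\le t_j).\tag{13}$$

To obtain it, choose $\zeta>0$ such that $\omega(v)$ varies by a factor of at most $16$ over times at most $2\zeta$ apart in this segment. If the mesh and $t-s$ are at most $\zeta$, then $2|\Lambda||\dot y|\le E_j/2$ on $[s,t]$. If $t-s>\zeta$, (13) holds once $\sup|y|$ is small enough.

The second requirement is

$$2|\Lambda|\,|y(t)|\le\tfrac\kappa2(t-t_j)\qquad(t\ge t_j).\tag{14}$$

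On a later marked segment $l$ we have $t-t_j\ge t_{l-1}-t_{l-2}>0$, and only finitely many values $\Lambda$ precede that segment. So (14) is achieved by choosing the meshes successively.

For the new segment ending at $s$ and a later point at time $t$, the left side of (10) is

$$\langle G_j,\mu-\mu(s)\rangle+S_j\big(v(t)-v(s)\big)+2\Lambda\big(y(t)-y(s)\big),$$

where $\mu(s)$ and $\mu$ denote the first $m$ coordinates of the two points. Within the original segment $j$, the middle term vanishes and (13) bounds the sum below by $E_j(t-s)/2\ge(t-s)/2$. For a point of a later piece, split each difference at time $t_j$, where $y=0$. By 3) and (14), the sum is at least $(t_j-s)/2+\kappa(t-t_j)/2$. For unmarked pieces, (10) is hypothesis 3). The new chain is thus ascending with constant $\kappa/2$. □

**Proposition 5.2.** *If there is an ascending chain of infinite length in $\mathbb R^m$, then there is an ascending chain in $\mathbb R^{m+2}$ whose vertices do not converge.*

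**Proof:** Bisect every segment and mark the second halves. Their total length is infinite. So we can choose $\delta_j\in(0,1/8]$ tending to zero with

$$\sum_{j\text{ marked}}\delta_j\sqrt{E_j}\,(t_j-t_{j-1})=\infty.$$

Put $S_j=0$. Let $v$ travel back and forth between $1$ and $2$, with speed $\delta_j(E_j/\max_{[1,2]}\omega)^{1/2}$ on marked segments and speed zero elsewhere. It reaches both endpoints infinitely often. Apply Lemma 5.1. □

### 5.3 Chains of infinite length

In this subsection, *stage* $\nu\ge1$ is the time interval $[1-2^{-\nu},1-2^{-\nu-1}]$, of duration $T=2^{-\nu-1}$. A *pause* is a segment on which only time changes, with $G_j=e_1$.

**Proposition 5.3.** *If $\omega$ is unbounded on $(0,1]$, there is an ascending chain of infinite length in $\mathbb R^2$ or $\mathbb R^4$.*

**Proof:** Suppose first that $\int_0^1\sqrt\omega=\infty$. Choose $1=v_0>v_1>\cdots\to0$ so that the ratio of the maximum to the minimum of $\omega$ on $[v_j,v_{j-1}]$ tends to $1$. Take $Z_j=(t_j,v_j)$ with any positive $t_j\uparrow1$, and $G_j=(1,\omega(v_j)V_{j,2})$. Then (10) holds with $\kappa=1$. The length is at least $\sum_j\sqrt{\omega(v_j)}\,(v_{j-1}-v_j)=\infty$.

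Suppose now that $\int_0^1\sqrt\omega<\infty$. We construct a planar chain with coordinates $(t,u)$, together with data $v,S_j$ for Lemma 5.1. In stage $\nu$ put

$$N=128/T^2,\qquad\tau=T/(8N),\qquad W=8/T,\qquad\delta=1/(8\nu).$$

Choose $v_{N+1}\in(0,1)$, below all levels of earlier stages, with $\int_0^{v_{N+1}}\sqrt\omega<\delta\tau$. For $i=N,\dots,1$, define $s_i$ and choose a level $v_i$ by

$$s_i=\frac{2W}{Nv_{i+1}},\qquad0<v_i\le\frac{v_{i+1}}2,\qquad\omega(v_i)\ge\frac{s_i^2}{\delta^2}.$$

This is possible because $\omega$ is unbounded near zero. Note that

$$s_i(v_{i+1}-v_i)\ge W/N,\qquad s_iv_i\le W/N.\tag{15}$$

The stage starts with $u=1$ and $v=v_1$. Its first half consists of the following four segments, each of duration $\tau$, for $i=1,\dots,N$:

1. A marked *stroke*, on which $u$ crosses $[1,1+1/N]$, upward for odd $i$ and downward for even $i$. Here $G_j=V_j=(1,\pm W)$, $v=v_i$ and $S_j=s_i$.
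2. An unmarked pause.
3. A marked pause, during which $v$ increases to $v_{i+1}$.
4. An unmarked pause.

The second half consists of three pauses, of durations $T/4$, $T/8$ and $T/8$. Only the middle one is marked, and during it $v$ decreases to the first level of the next stage. On all pauses $S_j=0$. Since $N$ is even, the stage ends with $u=1$.

Condition (9) holds because $u\to1$. By the choice of $v_{N+1}$, each change of $v$ can be made monotone and piecewise affine with $\omega(v)\dot v^2\le\delta^2$. Thus hypotheses 1) and 2) of Lemma 5.1 hold.

Hypothesis 3) is immediate for pauses. For the $i$th stroke, ending at $t_j$, its left side is

$$(t-t_j)\pm W\big(u(t)-u(t_j)\big)+s_i\big(v(t)-v_i\big).$$

The middle term is always at least $-W/N$. There are three ranges of $t$.

- Until $v$ reaches $v_{i+1}$, the middle term vanishes and the last is nonnegative.
- From then until the pause of duration $T/4$ ends, $v\ge v_{i+1}$. By (15), the last two terms have a nonnegative sum.
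- Afterwards $t-t_j\ge T/4$. By (15), the last two terms sum to at least $-2W/N=-T/8$.

So 3) holds with $\kappa=1/2$. The strokes of each stage have total length at least $NW\tau=1$. Lemma 5.1 gives the required chain in $\mathbb R^4$. □

Above order two, a very small multiplier can jump upward in response to a negligible violation. We fit such jumps, each followed by a descent, into one interval at many different scales.

**Proposition 5.4.** *If the method has order $\sigma>2$, there is an ascending chain of infinite length in $\mathbb R^2$.*

**Proof:** In a stage of duration $T$, put $W=2(C_0+1)/T$. A *slot of height* $h\in(0,1]$ is a closed interval of duration $Th^{\sigma/2}/2$ in the interior of the stage. Its *weight* is $h^{\sigma/2}$ and its *slope* is $\Lambda=Wh^{\sigma/2-1}$. We first choose finitely many slots in each stage, of total weight at least $1$, such that

$$\text{the gap from a slot of slope }\Lambda\text{ to any later slot of height }h'\text{ is at least }2\Lambda h'.\tag{16}$$

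Treat the stages in order. Suppose that the slots already placed in the current stage have total weight less than $1$. Their complement in the stage is a finite union of intervals of total duration greater than $T/2$.

Insert into this complement new slots of one small height $h$, spaced with period $3Wh^{\sigma/2}$. The gaps between new slots are at least $2Wh^{\sigma/2}=2\Lambda h$, as (16) requires. The gap required between a new slot and an old slot of any stage is $2\Lambda h_{\rm old}$ or $2\Lambda_{\rm old}h$. Both tend to zero with $h$, because $\sigma>2$.

There are finitely many old slots. So the part of the complement lost to these gaps and to rounding tends to zero with $h$. For small $h$, the new slots therefore have total weight at least $T/(7W)$. This bound does not depend on the old slots, and finitely many rounds bring the total weight to at least $1$.

We now define the chain, with coordinates $(t,v)$. A slot of height $h$ begins with a lift to $h$, of duration $3\tau=h^{\sigma/2}/W$. It continues with a descent from $h$ to a height $a'\in(0,h/2]$ small enough for the next lift to be allowed. A pause leads to the next slot. The initial height is chosen small enough for the first lift.

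To define the descent, partition $[a',h]$ into short intervals. Traverse each interval $J$ downward in time $\Lambda^{-1}\int_J\omega$, with $G_j=(1,-\Lambda)$. Fine enough partitions give (9). Since $\omega(v)\le C_0v^{\sigma-2}$ on $(0,1]$, the descent takes time at most $C_0h^{\sigma/2}/W$. So the lift and the descent fit in the slot.

Condition (10) is immediate for lifts and pauses. Consider a descent segment ending at $(t_j,v_j)$, and a point $(t,v)$ of a later piece. Before the next slot, $v\le v_j$. In a later slot of height $h'$, or in the pause following it, $v\le h'$, while $t-t_j\ge2\Lambda h'$ by (16). In both cases

$$(t-t_j)-\Lambda(v-v_j)\ge\tfrac12(t-t_j).$$

The chain is therefore ascending.

By the Cauchy–Schwarz inequality, the length of a descent is at least

$$\sum_J\Big(|J|\int_J\omega\Big)^{1/2}\ge\int_{h/2}^h\sqrt\omega\ge c_1h^{\sigma/2},$$

with $c_1>0$ independent of the slot. Every stage contributes at least $c_1$, so the length is infinite. □

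### 5.4 The characterization

**Theorem 5.1.** *Let $\theta\in\mathcal F$, $p,q\in\mathbb R$, $c>0$ and $0<\underline r<\bar r$. Suppose that the method has order $\sigma$. The following are equivalent:*

1) *$\sigma=2$.*

2) *For every problem satisfying (A1) and (A2), every multiplier sequence generated by Algorithm 1 has finite length and converges to a solution of (D).*

3) *For every such problem, every multiplier sequence generated by Algorithm 1 converges.*

*If $\sigma\ne2$, then for every $r\in(\underline r,\bar r)$ there is a run with $r_i^k\to r$ for all $i$ whose multipliers do not converge. Its problem has the form $\min\{f(x):x\le0\}$, with $n=m\le6$ and $f$ convex, Lipschitz and coercive.*

**Proof:** Proposition 4.1 shows that 1) implies 2), and 2) implies 3). Let $\sigma\ne2$. Proposition 5.3 if $\sigma<2$, or Proposition 5.4 if $\sigma>2$, gives an ascending chain of infinite length in dimension at most four. Proposition 5.2 gives an ascending chain with nonconvergent vertices in dimension at most six. Proposition 5.1 turns it into the required run, so 3) fails. □

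**Remark 2:** By Section 2.1, condition 1) reads $p-q=2$ for the logarithmic barrier, $p-q/2=2$ for the inverse barrier, and $p=2$ for the exponential penalty. For $q=0$ it reads $p=2$, for every $\theta\in\mathcal F$.

**Remark 3:** In the counterexamples $x^k\to0$ and $-\mu^k\in\partial f(x^k)$. Hence $0$ solves (P) and every dual limit point solves (D). They are consistent with results on the optimality of limit points, and show that such results cannot be strengthened to convergence of the multipliers in Algorithm 1 when $\sigma\ne2$.

**Remark 4:** Proposition 5.3 does not require an order. If $q>0$ and $p+q\le2$, then $\omega$ is unbounded near zero because $\varphi''$ is. In that range, which contains the Bregman case $p=q=1$, the divergence conclusion holds for every $\theta\in\mathcal F$. We do not classify the methods that have no order and whose $\omega$ is bounded near zero.
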